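# Sobolev Training at the Critical Order Recovers Every Shallow ReLU Operator without Over-Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In operator learning, Sobolev Training is often carried out with derivatives estimated from the training values themselves. We prove that this can turn an optimization problem with traps into one that gradient descent solves globally. The target is any integral operator whose kernel is a bias-free two-layer ReLU network of a Gaussian query point in $\mathbb R^n$. If the loss has order $s=n/2$ and its derivatives are computed by moving least squares, then randomly initialized gradient descent recovers the target exactly, with probability tending to one as the stencil shrinks and the derivative term dominates. The student needs a linear skip connection but no extra neurons. The number, signs and directions of the target neurons are arbitrary, and dummy coordinates extend the result to every dimension. The order is sharp: for $n\ge3$, every other order in the same family of losses fails on some target. This includes ordinary $L^2$ training and first-order Sobolev Training.

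## 1 Introduction

Neural operators such as DeepONet (Lu et al., 2021) and FNO (Li et al., 2021) learn maps between function spaces from input–output pairs. They are fitted by gradient descent on a non-convex loss, so the choice of loss can affect both the speed of training and its outcome.

Sobolev Training (Czarnecki et al., 2017) adds derivatives of the error to the loss. Cho, Ryu and Hwang (2024) brought it to operator learning, estimating the derivatives on irregular meshes by moving least squares (MLS). They observed lower errors across several architectures. Their analysis treats a kernel built from one ReLU neuron and compares the instantaneous rates of two gradient flows. They leave more general models open.

Their method raises a basic question. An MLS derivative is a linear combination of labels that ordinary training already has, so it carries no new information. *Can it nevertheless make gradient descent solve problems that it otherwise cannot?* We show that it can, and we determine how many derivatives are needed.

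The mechanism is as follows. Two derivatives turn a ReLU neuron into a measure on a hyperplane. At order $s=n/2$, the interaction between two differentiated neurons is exactly a screened Coulomb potential on the sphere of directions. Such a potential cannot hold a student neuron anywhere except at a target neuron. This use of electrostatics is due to Panigrahy et al. (2017), who constructed a special activation function for the purpose.

Two difficulties remain. First, ReLU networks do not belong to $H^2$, so the exact loss is infinite. The MLS stencil makes it finite, but destroys the Coulomb structure near each neuron. Second, without spare neurons, no two students may settle on the same target neuron. We overcome both by following the dynamics. For a narrow stencil, the students arrive one at a time, and each arrival cancels its target neuron before another student can reach it.

Our contributions are the following.

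- We prove global convergence of gradient flow on all weights, for every target and every width at least that of the target (Theorem 3.2).
- We extend this to gradient descent on a finite random mesh, in every dimension, using function values only (Theorem 3.3).
- We give counterexamples at every order $s\ne n/2$ (Theorem 4.1).

## 2 Preliminaries

### 2.1 Notations

Let $\sigma(t)=\max(t,0)$ and $\gamma=\mathcal N(0,I_n)$. Expectations are over $x\sim\gamma$. For unit vectors $z,v$, the angle between the lines they span is $\operatorname{dist}(z,v)\in[0,\pi/2]$. For a positive definite matrix $\Gamma$, we write $\langle a,b\rangle_\Gamma=a^T\Gamma b$, with norm $|a|_\Gamma$. The notation $f\asymp g$ means $cg\le f\le Cg$ for positive constants $c,C$.

### 2.2 Sobolev Training

A loss of order $s$ penalizes the error $f$ and the derivative $Tf$, where

$$
T=\begin{cases}0,&s=0,\\ \nabla,&s=1,\\ \Delta^{s/2},&s\ge2\text{ even},\\ \big(\nabla\Delta^{(s-1)/2},\ \sqrt{s-2}\,\Delta^{(s-1)/2}\big),&s\ge3\text{ odd}.\end{cases}\tag{1}
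$$

Order $0$ is ordinary training. Order $1$ is the choice of Cho et al. (2024).

### 2.3 Operator learning

An input function is represented by a vector $f\in\mathbb R^q$, for instance its weighted values at $q$ quadrature nodes. A kernel $\kappa:\mathbb R^n\to\mathbb R^q$ sends $f$ to the function $u(x)=\kappa(x)\cdot f$. We use separable student and target kernels

$$
\kappa_\theta(x)=\sum_{i=1}^m a_i\,\sigma(w_i\cdot x)+Bx,\qquad
\kappa^*(x)=\sum_{j=1}^k b_j\,\sigma(v_j\cdot x)+B^*x .\tag{2}
$$

All of $\theta=((a_i,w_i)_{i\le m},B)$ is trained. We assume $b_j\in\mathbb R^q\setminus\{0\}$, $|v_j|=1$, and $v_j\ne\pm v_l$ for $j\ne l$. Since $\sigma(t)-\sigma(-t)=t$, every bias-free two-layer ReLU network can be written in this form. The case $q=1$ is the classical teacher–student problem.

The only assumption on the training inputs $f_1,\dots,f_N$ is that $\Gamma=\frac1N\sum_l f_lf_l^T$ is positive definite. We call a target *positive* if $\langle b_j,b_l\rangle_\Gamma\ge0$ for all $j,l$.

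### 2.4 Results on the convergence analysis

Following Tian (2017), Cho et al. (2024) and Oh et al. (2025) studied Sobolev acceleration for a single neuron. The latter also treat orthonormal targets with structured initializations. Cocola and Hand (2020) proved that the Sobolev training loss converges for very wide networks.

For the $L^2$ loss, spurious minima occur at $m=k$ even for orthonormal targets (Safran and Shamir, 2018; Huang et al., 2026). Empirical success rates depend strongly on the geometry of the target (Sandbrink et al., 2026). Convergence theorems for broad classes of targets need a small initial loss (Zhou et al., 2021) or a large width (Chizat and Bach, 2018; Akiyama and Suzuki, 2021). Xu and Du (2023) treat a one-neuron target. Zimmermann et al. (2026) use a skip connection to exclude spurious minima with nonnegative output weights for planar targets.

Two works on modifying the problem are closest to ours. Ge et al. (2018) designed an objective without spurious minima for linearly independent target weights, which forces $k\le n$. Panigrahy et al. (2017) introduced potentials satisfying $\Delta G=\lambda G$. For an activation built to approximate such a potential, they learn a random target approximately, one node at a time, by a second-order method. They give an iteration bound, which we do not. At infinite width, Chizat et al. (2026) prove global convergence for the Coulomb kernel and local convergence for the $L^2$ ReLU kernel.

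To our knowledge, no earlier result gives exact recovery of arbitrary ReLU targets at $m=k$ by plain gradient descent from a random start.

## 3 Proposed method

### 3.1 Approximating derivatives in non-uniform meshes

Let the mesh $x_1,\dots,x_J$ be drawn independently from $\gamma$, and fix a stencil width $h>0$. Given $x$ and a multi-index $\beta$, let $P$ be the polynomial of degree at most $|\beta|$ that minimizes

$$
\sum_{j=1}^J e^{-|x_j-x|^2/2h^2}\,|P(x_j)-u(x_j)|^2 .
$$

The MLS derivative is $\widehat D^\beta_hu(x)=D^\beta P$. Replacing the sum by an integral against $\gamma$ defines its population version $D_h^\beta u(x)$. Substituting these for the derivatives in (1) gives operators $\widehat T_h$ and $T_h$.

Put $\psi(t)=\frac1{2\pi}(1-t^2)^{-1/2}$. For $s\ge2$, define $p=2s-3$ and

$$
G=\psi^{(s-2)}\quad(s\text{ even}),\qquad G=(t\psi)^{(s-2)}\quad(s\text{ odd}).
$$

**Lemma 3.1.** *Let $s\ge2$. For unit vectors $z,v$, the expectation $\mathbb E[T_h\sigma(z\cdot x)\cdot T_h\sigma(v\cdot x)]$ is a smooth function $K_h(t)$ of $t=z\cdot v$, with the following properties.*

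1. *$K_h$ and $G$ are even power series whose even coefficients are all positive. As $h\to0$, $K_h\to G$ with all derivatives, locally uniformly on $(-1,1)$.*
2. *For $h\le1/2$ and $0\le\vartheta\le\pi/3$,*
$$K_h(\cos\vartheta)\asymp(\vartheta+h)^{-p},\qquad K_h'(\cos\vartheta)\asymp(\vartheta+h)^{-p-2}.\tag{3}$$
*The same holds for $G$ with $h=0$.*
3. *For $z\ne\pm v$ and a constant $\lambda=\lambda(s)>0$, the spherical Laplacian satisfies*
$$\Delta_z\,G(z\cdot v)=\lambda G(t)+(2s-n)\,tG'(t).\tag{4}$$

The proof is in Appendix B. The last term of (4) vanishes identically exactly when $n=2s$. For example, if $n=4$ and $s=2$, then $G=1/(2\pi\sin\vartheta)$ and $\Delta G=G$.

### 3.2 Convergence analysis

For a weight $\alpha>0$, the population loss is

$$
\mathcal L(\theta)=\frac\alpha2\,\mathbb E|\kappa_\theta-\kappa^*|_\Gamma^2+\frac12\,\mathbb E|T_h(\kappa_\theta-\kappa^*)|_\Gamma^2 .
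$$

We study the gradient flow

$$
\dot\theta=-\nabla\mathcal L(\theta),\qquad a_i(0)=0,\quad B(0)=0,\tag{5}
$$

where the $w_i(0)$ are independent and uniform on the unit sphere.

We call $\theta$ *exact* if $\kappa_\theta=\kappa^*$, the lines $\mathbb Rw_i$ are distinct, and, after relabeling,

$$
w_i/|w_i|=\pm v_i,\quad |w_i|a_i=b_i\quad(i\le k),\qquad a_i=0\quad(i>k).
$$

**Theorem 3.2.** *Let $s\ge2$ and $n=2s$. Fix any target (2) and any $m\ge k$. For almost every initialization there are $\varepsilon_0,c,C>0$ such that, whenever $0<h,\alpha<\varepsilon_0$, the flow (5) converges to an exact parameter $\theta_\infty$, and*

$$
|\theta(t)-\theta_\infty|\le Ce^{-c\alpha(t-t_*)}\qquad\text{for }t\ge t_*:=Ch^{3-2s}.
$$

*In particular, the probability of exact recovery tends to one as $(h,\alpha)\to0$. For positive targets, the same holds whenever $3\le n\le2s$.*

The proof is in Appendix C.

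### 3.3 Gradient descent on a finite mesh

To avoid fitting polynomials in the sparse tail of the mesh, we evaluate the loss only inside a ball of radius $R$:

$$
\widehat{\mathcal L}(\theta)=\frac1{2J}\sum_{j:\,|x_j|\le R}\Big(\alpha\,|(\kappa_\theta-\kappa^*)(x_j)|^2_\Gamma+|\widehat T_h(\kappa_\theta-\kappa^*)(x_j)|_\Gamma^2\Big).
$$

By linearity, this is an average over the $N$ training pairs. It uses only the labels $\kappa^*(x_j)\cdot f_l$.

In a general dimension $n$, take $s=\max(2,\lceil n/2\rceil)$. Append $2s-n$ independent standard Gaussian coordinates to each mesh point, and keep its labels. The target is then of the form (2) on $\mathbb R^{2s}$, where we train the student. For $n\ge3$, at most one coordinate is added.

**Theorem 3.3.** *Fix any $n\ge1$, any target (2), any $m\ge k$ and any $\delta>0$. Choose $h,\alpha$ sufficiently small, then $R$ sufficiently large, then $J$ sufficiently large and $\eta>0$ sufficiently small. Run*

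$$\theta\leftarrow\theta-\eta\nabla\widehat{\mathcal L}(\theta)$$

*from the initialization in (5), with the convention $\sigma'(0)=0$. With probability at least $1-\delta$ over the mesh and the initialization, the iterates converge geometrically to an exact parameter.*

The proof is in Appendix D.

## 4 Necessity of the critical order

**Theorem 4.1.** *Let $n\ge3$ and $n\ne2s$, and fix any $q$ and $\Gamma$.*

1. *Suppose $s\ge2$. There is a target such that, for every $m\ge k$, a set of initializations of positive probability has the following property. From each of them, for all sufficiently small $h$ and $\alpha$,*
$$\inf_{t\ge0}\mathbb E|\kappa_{\theta(t)}-\kappa^*|^2>0 .$$
*If $n>2s$, the target can be chosen positive.*
2. *Suppose $s\in\{0,1\}$, and let $\alpha_0\in[0,1]$. There is a positive target with $k\le4$, and a nonempty open set of initializations with $m=k$, from which $\mathcal L(\theta(t))\not\to0$ whenever $(h,\alpha)$ is sufficiently close to $(0,\alpha_0)$.*

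The proof is in Appendix E. Together with Theorem 3.2, this gives a complete classification of the losses (1).

**Corollary 4.2.** *Let $n\ge3$ and $s\ge0$. As $(h,\alpha)\to0$, the recovery probability tends to one for all targets and all $m\ge k$ if and only if $2s=n$. It does so for all positive targets and all $m\ge k$ if and only if $2s\ge n$.*

## 5 Conclusion

Derivatives estimated from the training values can change the outcome of training. At order $n/2$, they allow gradient descent to recover every shallow ReLU kernel at the smallest possible width, which orders zero and one cannot do.

The result has limits. The thresholds on $h,\alpha,R,J,\eta$ depend on the target, and we do not bound them, so we make no claim of polynomial complexity. We assume Gaussian query points, noiseless labels and no biases. The counterexamples concern the family (1), rather than all equivalent Sobolev norms. Quantitative thresholds and bounded domains are natural next questions.

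## References

- Akiyama, S. and Suzuki, T. (2021). On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. arXiv:2106.06251.
- Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. arXiv:1805.09545.
- Chizat, L., Colombo, M., Colombo, R. and Fernández-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
- Cho, N., Ryu, J. and Hwang, H. J. (2024). Sobolev training for operator learning. arXiv:2402.09084.
- Cocola, J. and Hand, P. (2020). Global convergence of Sobolev training for overparameterized neural networks. LOD.
- Czarnecki, W. M. et al. (2017). Sobolev training for neural networks. arXiv:1706.04859.
- Du, S. S., Hu, W. and Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
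- Ge, R., Lee, J. D. and Ma, T. (2018). Learning one-hidden-layer neural networks with landscape design. arXiv:1711.00501.
- Huang, J., Loureiro, B. and Sarao Mannelli, S. (2026). Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412.
- Li, Z. et al. (2021). Fourier neural operator for parametric partial differential equations. ICLR.
- Lu, L. et al. (2021). Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence* 3.
- Marion, P. and Berthier, R. (2023). Leveraging the two-timescale regime to demonstrate convergence of neural networks. NeurIPS.
- Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics* 4.
- Oh, J. K., Lyu, H. and Son, H. (2025). Sobolev acceleration for neural networks. arXiv:2509.19773.
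- Ongie, G., Willett, R., Soudry, D. and Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR.
- Panigrahy, R., Sachdeva, S. and Zhang, Q. (2017). Convergence results for neural networks via electrodynamics. arXiv:1702.00458.
- Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.
- Safran, I. and Shamir, O. (2018). Spurious local minima are common in two-layer ReLU neural networks. ICML.
- Sandbrink, K. J. et al. (2026). Teacher geometry shapes learnability in teacher-student networks. arXiv:2609.09595.
- Tian, Y. (2017). An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. ICML.
- Xu, W. and Du, S. S. (2023). Over-parameterization exponentially slows down gradient descent for learning a single neuron. arXiv:2302.10034.
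- Zhou, M., Ge, R. and Jin, C. (2021). A local convergence theory for mildly over-parameterized two-layer neural network. arXiv:2102.02410.
- Zimmermann, J. P., Balakin, A., Grillo, M. and Loho, G. (2026). Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

## A Notations and equations of motion

Rotate $\mathbb R^q$ so that $\Gamma$ is diagonal. Superscripts $\iota$ denote coordinates in $\mathbb R^q$. Put

$$r_i=|w_i|,\qquad z_i=w_i/r_i,\qquad c_i=r_ia_i .$$

By homogeneity, $r_i^2-|a_i|^2$ is conserved along (5) (Du et al., 2018). Hence $r_i=\sqrt{1+|a_i|^2}\ge1$.

The gradient of $\mathcal L$ is locally Lipschitz where all $w_i\ne0$. For the derivative term this follows from the smoothness of its kernel, and for the $L^2$ term from the explicit gradient formula of Tian (2017). Since $\int|\dot\theta|^2dt\le\mathcal L(\theta(0))$, the flow exists for all time.

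Let $s\ge2$, and write $K=K_h$ and $S=K(1)\asymp h^{-p}$. Define

$$
F_i(z)=\sum_jb_jK(z\cdot v_j)-\sum_{l\ne i}c_lK(z\cdot z_l)+\alpha\,\mathbb E[(\kappa^*-\kappa_\theta)(x)\,\sigma(z\cdot x)] .
$$

The operator $T_h$ annihilates linear functions. Expanding the loss therefore gives

$$
\dot a_i=-r_i\Gamma\big(Sc_i-F_i(z_i)\big),\qquad
\dot z_i=r_i^{-1}\,\nabla_z\langle a_i,F_i(z)\rangle_\Gamma\big|_{z=z_i},\tag{6}
$$

$$
\dot B=-\alpha\Gamma\Big(B-B^*+\tfrac12\sum_ic_iz_i^T-\tfrac12\sum_jb_jv_j^T\Big).\tag{7}
$$

Gradients in $z$ are spherical. Time derivatives of norms and angles are understood as upper Dini derivatives.

## B Proof of Lemma 3.1

Powers of the Laplacian were used to expose the hyperplanes of a ReLU network by Ongie et al. (2020). Here we compute the effect of the stencil on that operation.

Put $\mu=1/(1+h^2)$ and $\omega^2=h^2/(1+h^2)$. The measure $e^{-|y-x|^2/2h^2}d\gamma(y)$ is proportional to $\mathcal N(\mu x,\omega^2I)$. Under this law, the mean of $D^\beta u$ is the inner product of $u$ with a Hermite polynomial of degree $|\beta|$. It is therefore unchanged when $u$ is replaced by its least-squares polynomial. Thus

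$$D_h^\beta u(x)=\big(D^\beta(u*g_\omega)\big)(\mu x),$$

where $g_\omega$ is the centered Gaussian density with variance $\omega^2$ in each coordinate. For $|\beta|=r+2$, this gives $D_h^\beta\sigma(z\cdot x)=z^\beta g_\omega^{(r)}(\mu z\cdot x)$.

The function

$$(y,y')\mapsto\mathbb E[g_\omega(y-\mu z\cdot x)\,g_\omega(y'-\mu v\cdot x)]$$

is a bivariate normal density. Both variances equal $\nu=\mu^2+\omega^2$, and the correlation is $\varrho t$, where $\varrho=\mu^2/\nu=1/(1+h^2+h^4)$.

The standard bivariate density $\phi_\rho$ satisfies $\phi_\rho(0,0)=\psi(\rho)$ and $\partial_y\partial_{y'}\phi_\rho=\partial_\rho\phi_\rho$ (Plackett, 1954). Applying $(\partial_y\partial_{y'})^r$ at the origin gives

$$\mathbb E[g_\omega^{(r)}(\mu z\cdot x)\,g_\omega^{(r)}(\mu v\cdot x)]=\nu^{-1-r}\psi^{(r)}(\varrho t).$$

Consequently,

$$
K_h(t)=\begin{cases}\nu^{1-s}\psi^{(s-2)}(\varrho t),&s\text{ even},\\ \nu^{1-s}\,t\,\psi^{(s-2)}(\varrho t)+(s-2)\nu^{2-s}\psi^{(s-3)}(\varrho t),&s\text{ odd}.\end{cases}
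$$

Part 1 follows from the power series of $\psi$ and from $\nu,\varrho\to1$. Part 2 follows from $\psi^{(r)}(t)\asymp(1-t)^{-r-1/2}$ on $[1/4,1)$ and $1-\varrho\cos\vartheta\asymp(\vartheta+h)^2$.

For part 3, the expression $(1-t^2)y''-3ty'$ equals $y$ when $y=\psi$, and vanishes when $y=t\psi$. Differentiating $s-2$ times gives

$$(1-t^2)G''-(2s-1)tG'=\lambda G,$$

with $\lambda=(s-1)^2$ for even $s$ and $\lambda=s(s-2)$ for odd $s$. The spherical Laplacian of $G(z\cdot v)$ is $(1-t^2)G''-(n-1)tG'$, and (4) follows. ∎

## C Proof of Theorem 3.2

The output weights relax much faster than distant students move. Marion and Berthier (2023) impose such a separation of time scales through the learning rates. Here it arises from the size of $S$. We first describe the limiting motion in the slow time $\tau=t/S$, and then show that the flow follows it.

### C.1 The limit process

We identify $z$ with $-z$. For $I\subset\{1,\dots,k\}$, let

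$$U_I(z)=\sum_{j\in I}b_jG(z\cdot v_j),\qquad W_I=\tfrac12|U_I|_\Gamma^2 .$$

We call the points $v_j$, $j\in I$, the *poles*. Let $\varphi_\tau$ be the flow of $\nabla W_I$. Let $\mathsf T_I(z)$ be the time at which the trajectory from $z$ reaches a pole.

**Lemma C.1.** *Under either hypothesis of Theorem 3.2, let $I\ne\emptyset$. Then $\mathsf T_I<\infty$ almost everywhere, and every level set of $\mathsf T_I$ is null.*

*Proof.* If $n=2s$, then (4) gives $\Delta U_I=\lambda U_I$. If $n\le2s$ and the target is positive, it gives $\langle U_I,\Delta U_I\rangle_\Gamma\ge\lambda|U_I|_\Gamma^2$, because $G>0$ and $tG'\ge0$. In both cases,

$$\Delta W_I=|\nabla U_I|_\Gamma^2+\langle U_I,\Delta U_I\rangle_\Gamma\ge2\lambda W_I .$$

Since $W_I$ is nondecreasing along trajectories, Liouville's formula yields

$$\det D\varphi_\tau(z)\ge e^{2\lambda\tau W_I(z)}.\tag{8}$$

By (3), $W_I\to\infty$ at each pole. Close to a pole, the distance $\vartheta$ to it satisfies $d\vartheta/d\tau\le-c\vartheta^{-2p-1}$. Hence a trajectory on which $W_I$ is unbounded reaches a pole in finite time.

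Let $A_M$ be the set of points whose forward trajectory stays in $\{W_I\le M\}$. It is compact, and $\varphi_1(A_M)\subset A_M$. By (8),

$$\operatorname{vol}A_M\ge\int_{A_M}e^{2\lambda W_I}.$$

Thus $W_I=0$ almost everywhere on $A_M$. But $W_I$ is a nonzero analytic function on the connected complement of the poles, so its zero set is null. Therefore every $A_M$ is null, which proves the first claim.

For $\tau'<\tau<\infty$, the map $\varphi_{\tau'}$ sends $\{\mathsf T_I=\tau\}$ into $\{\mathsf T_I=\tau-\tau'\}$ without decreasing volume. The vector field is bounded outside any neighborhood of the poles, so the latter set shrinks to the poles as $\tau'\uparrow\tau$. This proves the second claim. ∎

The *limit process* starts with $I=\{1,\dots,k\}$ and with $m$ moving students at the points $z_i(0)$. All moving students follow $\nabla W_I$. When one reaches a pole $v_j$, it stops there and $j$ is removed from $I$. When $I$ is empty, the remaining students stop.

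**Lemma C.2.** *For almost every initialization, the process has $k$ stages of finite positive length, each ending with exactly one arrival. No two students meet, and a moving student touches none of $v_1,\dots,v_k$ except at its own arrival.*

*Proof.* We induct on $|I|$, allowing any number of moving students that is at least $|I|$. If $I=\emptyset$, we only need the positions to be distinct and different from all $v_j$.

Let $I\ne\emptyset$. By Lemma C.1, almost surely the times $\mathsf T_I(z_i)$ are finite and distinct. Distinct points remain distinct by uniqueness of solutions. Points whose trajectory passes through a previously removed $v_j$ lie on finitely many curves. These are null because $n-1\ge2$.

Now fix the index and the initial position of the first student to arrive. This fixes its arrival time $\tau$ and the next set of poles. Each other student is moved by $\varphi_\tau$, which is a diffeomorphism onto its image. The null set excluded at the next stage therefore has a null preimage. Fubini's theorem completes the induction. ∎

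Fix such an initialization, and let $\bar z_i(\tau)$ be the resulting continuous paths. Relabel so that student $j$ reaches $v_j$ at time $\tau_j$, with $0=\tau_0<\tau_1<\dots<\tau_k$. Set $\tau_{k+1}=\infty$ and $I_\ell=\{\ell+1,\dots,k\}$. By compactness, there is $d>0$ such that for all $\tau\ge0$,

$$\operatorname{dist}(\bar z_i,\bar z_l)\ge3d\quad(i\ne l),\qquad\operatorname{dist}(\bar z_i,v_j)\ge3d\quad(i\ne j).\tag{9}$$

### C.2 Estimates for the flow

Call the flow *separated* up to time $t$ if the $z_i$ satisfy (9) on $[0,t]$ with $d$ in place of $3d$. All statements in this subsection hold while the flow is separated, for small $h$ and $\alpha$. Constants do not depend on $h$, $\alpha$ or $t$. Nothing here uses the relation between $n$ and $s$.

The matrix $(K(z_i\cdot z_l))_{il}$ has diagonal entries $S$ and bounded off-diagonal entries, so its eigenvalues are at least $S/2$. Both $\mathcal L(\theta(0))$ and $\mathbb E|T_h\kappa^*|_\Gamma^2$ are $O(S)$. Since the loss decreases, the $c_i$ are bounded, and so are the $a_i$ and $r_i$. Each entry of $B$ is then bounded by (7).

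Set $b_i=0$ for $i>k$, and omit terms involving $v_i$ for those indices. The bounds above show that

$$F_i(z)=b_iK(z\cdot v_i)+E_i(z),\qquad|E_i(z_i)|+|\nabla E_i(z_i)|\le C.\tag{10}$$

The map $a\mapsto\sqrt{1+|a|^2}\,a$ is a bijection whose Jacobian is symmetric and at least the identity. Let $a_i^*$ be the preimage of $b_i$, and put

$$D_i=|a_i-a_i^*|_{\Gamma^{-1}},\qquad\vartheta_i=\operatorname{dist}(z_i,v_i).$$

Then $(a_i-a_i^*)\cdot(c_i-b_i)\ge|a_i-a_i^*|^2$. From (6) we obtain

$$\dot D_i\le-cSD_i+C|b_i|\big(S-K(\cos\vartheta_i)\big)+C|E_i|,\tag{11}$$

$$\dot\vartheta_i\le-r_i^{-1}\langle a_i,b_i\rangle_\Gamma\,K'(\cos\vartheta_i)\sin\vartheta_i+C|a_i|\,|\nabla E_i|.\tag{12}$$

Moreover, (3) gives $S-K(\cos\vartheta)\le C\vartheta^2h^{-p-2}$ for $\vartheta\le h$.

Call student $i\le k$ *aligned* if

$$\vartheta_i\le\rho_0\qquad\text{and}\qquad Sa_i^\iota\operatorname{sgn}b_i^\iota\ge1\quad\text{whenever }b_i^\iota\ne0 .$$

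Call it *locked* if, in addition, $\vartheta_i\le h^2$ and $D_i\le C_1h$.

**Lemma C.3.** *One can choose $\rho_0$ and $C_1$ so that the following holds. A student aligned at time $t_0$ stays aligned and satisfies $\vartheta_i\le\max(\vartheta_i(t_0),h^2)$. It is locked from time $t_0+S\vartheta_i(t_0)+1$ onward.*

*Proof.* We drop the index $i$. Each coordinate satisfies

$$\dot a^\iota=-r\,\Gamma_{\iota\iota}\big(Sra^\iota-b^\iota K(\cos\vartheta)-E^\iota\big).$$

If $b^\iota=0$, then $|a^\iota|\le C/S$ from time zero onward. If $b^\iota\ne0$, choose $\rho_0$ so small that $|b^\iota|K(\cos\vartheta)>r+|E^\iota|$ for $\vartheta\le2\rho_0$ and small $h$. Then $Sa^\iota\operatorname{sgn}b^\iota$ has positive derivative whenever it equals one.

An aligned student therefore satisfies $|a|\ge1/S$ and $\langle a,b\rangle_\Gamma\ge c|a|$. By (12) and (3),

$$\dot\vartheta\le-|a|\big(c\,\vartheta(\vartheta+h)^{-p-2}-C\big).$$

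For $h^2\le\vartheta\le\rho_0$, we have $\vartheta(\vartheta+h)^{-p-2}\ge c\min(h^{-p},\rho_0^{-p-1})$. After decreasing $\rho_0$, this gives $\dot\vartheta\le-1/S$ on that range.

Thus alignment persists. The angle falls to $h^2$ within time $S\vartheta(t_0)$ and never exceeds $h^2$ afterwards. From then on, (11) reads $\dot D\le-cSD+C(Sh^2+1)$. One time unit later and thereafter,

$$D\le C(e^{-cS}+h^2+S^{-1})\le C_1h .\qquad∎$$

**Lemma C.4.** *Fix $\ell$ and $d'>0$. Suppose that $\vartheta_i\ge d'$ since time zero for all $\ell<i\le k$. Then $Sa_i$ and $dz_i/d\tau$ are bounded for all $i>\ell$. If, in addition, students $1,\dots,\ell$ are locked on $[t-1,t]\subset[0,\infty)$, then at time $t$,*

$$Sa_i=U_{I_\ell}(z_i)+o(1),\qquad\frac{dz_i}{d\tau}=\nabla W_{I_\ell}(z_i)+o(1)\qquad(i>\ell),$$

*uniformly as $(h,\alpha)\to0$.*

*Proof.* For $i>\ell$, both $F_i$ and $\nabla F_i$ are bounded at $z_i$. The first assertion follows from (6) and $a_i(0)=0$.

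In $F_i$ and $\nabla F_i$, each locked student cancels its target neuron up to $O(h)$. Every other student contributes $O(1/S)$, and the $L^2$ term contributes $O(\alpha)$. By Lemma 3.1, $F_i$ and its gradient agree with those of $U_{I_\ell}$ at $z_i$ up to $o(1)$.

Since $r_i=1+O(S^{-2})$, the vector $y=Sa_i$ satisfies

$$\dot y=-S\Gamma\big(y-U_{I_\ell}(z_i)+o(1)\big).$$

On $[t-1,t]$, the point $z_i$ moves by $O(1/S)$. Integrating gives the first formula, and (6) then gives the second. ∎

### C.3 Proof of the theorem

**Step 1: the flow follows the limit process.** We prove the following by induction on $\ell\in\{0,\dots,k\}$. For every $\tau\in(\tau_\ell,\tau_{\ell+1})$, as $(h,\alpha)\to0$:

- $z_i(S\,\cdot)\to\bar z_i$ uniformly on $[0,\tau]$ for all $i$;
- students $1,\dots,\ell$ are locked at slow time $\tau$, once $h,\alpha$ are small;
- $Sa_i(S\tau)\to U_{I_\ell}(\bar z_i(\tau))$ for $i>\ell$.

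Choose $d'\le d$ such that $\operatorname{dist}(\bar z_i,v_i)\ge2d'$ on $[0,\tau]$ for $\ell<i\le k$. Stop the flow when some $\operatorname{dist}(z_i,\bar z_i)$ reaches $d'$. Before that time the flow is separated, and Lemmas C.3 and C.4 apply. For $\ell=0$, the claim follows from Lemma C.4 and Gronwall's inequality.

Let $\ell\ge1$. Take a small $\varepsilon>0$ and set $\rho=\operatorname{dist}(\bar z_\ell(\tau_\ell-\varepsilon),v_\ell)$, which tends to zero with $\varepsilon$. At slow time $\tau_\ell-\varepsilon$, the induction hypothesis gives

$$\vartheta_\ell=\rho+o(1),\qquad Sa_\ell=b_\ell\,G(\cos\rho)+O(1).$$

For small $\varepsilon$, student $\ell$ is therefore aligned. By Lemma C.3, it stays within $2\rho$ of $v_\ell$ and is locked by slow time $\tau_\ell+2\rho$. Earlier students remain locked.

During $[\tau_\ell-\varepsilon,\tau_\ell+2\rho]$, the students $i>\ell$ and their limit paths move by at most $C(\varepsilon+\rho)$, with $C$ independent of $\varepsilon$. Afterwards, Lemma C.4 and Gronwall's inequality bound all errors up to time $\tau$ by $C_\tau(\varepsilon+\rho)+o(1)$. For small $\varepsilon$, the stopping time is not reached. Letting $\varepsilon\to0$ proves the first assertion, and Lemma C.4 gives the third.

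**Step 2: convergence.** At time $t_1=(\tau_k+1)S$, students $1,\dots,k$ are locked and the others are within $o(1)$ of their limit positions. Choose the sign of each $v_i$ so that $z_i\cdot v_i>0$, and adjust $B^*$ so that $\kappa^*$ is unchanged. Put

$$X=\sum_{i\le m}D_i+\sum_{i\le k}\vartheta_i,\qquad Y=|B-B^*| ,$$

where the last norm is the Frobenius norm.

While the flow is separated, pairing each student with its target neuron improves (10) to

$$|E_i|+|\nabla E_i|\le C(X+\alpha Y).$$

A locked student has $\langle a_i,b_i\rangle_\Gamma\ge c$, so the first term of (12) is at most $-c\vartheta_ih^{-p-2}$. Since $\vartheta_i\le h^2$, half of this absorbs the term $C\vartheta_i^2h^{-p-2}$ in (11). Summing over $i$ and using (7), we get, for small $h$,

$$\dot X\le-cSX+C\alpha Y,\qquad\dot Y\le-c\alpha Y+C\alpha X .$$

For a sufficiently large constant $M$ and small $h$, the function $V=X+MY$ thus satisfies

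$$\dot V\le-c(SX+\alpha Y),\qquad V(t_1)\le C.$$

It follows that $V(t)\le Ce^{-c\alpha(t-t_1)}$, and that the integral of $X$ from any time $t$ onward is at most $CV(t)/S$.

A student $i>k$ has speed at most $CX$, so it moves by $O(1/S)$ in total. The others stay locked. Separation therefore never fails, and $\theta(t)$ converges at the stated rate to an exact parameter. The statement on probabilities follows from Fatou's lemma. ∎

## D Proof of Theorem 3.3

After adding dummy coordinates, we have $n=2s$. By Theorem 3.2, we may fix $h,\alpha$ such that (5) converges to an exact parameter with probability greater than $1-\delta/2$.

**Step 1: approximation by the mesh.** Let $\mathcal Q$ and $\widehat{\mathcal Q}$ be the bilinear forms on scalar functions that define $\mathcal L$ and $\widehat{\mathcal L}$. Let $\mathcal F$ consist of the coordinate functions $x^a$ and the functions $x^a\mathbf 1\{z\cdot x>0\}$ with $|z|=1$. The components of $\kappa_\theta-\kappa^*$ and $\partial_\theta\kappa_\theta$ are combinations of boundedly many elements of $\mathcal F$, with locally bounded coefficients. Put

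$$\epsilon=\sup_{f,g\in\mathcal F}|\widehat{\mathcal Q}(f,g)-\mathcal Q(f,g)| .$$

We use the following uniform law of large numbers (Newey and McFadden, 1994, Lemma 2.4). If an integrand depends on a parameter in a compact set, is almost surely continuous at each parameter, and has an integrable envelope, then its sample means converge uniformly in probability.

Apply this first to the MLS normal equations, whose limiting matrices are positive definite. It gives $\widehat T_hf(x)\to T_hf(x)$ uniformly over $|x|\le R$ and $f\in\mathcal F$. A second application shows that $\widehat{\mathcal Q}$ converges uniformly to the truncation of $\mathcal Q$ to $|x|\le R$. Since $|T_hf(x)|\le C_h(1+|x|)$, the truncation error vanishes as $R\to\infty$. Hence $\epsilon$ is as small as we wish with probability at least $1-\delta/2$.

**Step 2: local convergence.** Let $\theta_\infty$ be exact, and choose the signs of the $v_i$ accordingly. Near $\theta_\infty$, use smooth coordinates $(u,\zeta)$. The block $u$ consists of all $c_i-b_i$, of $B-B^*$, and of local coordinates for $z_i$ centered at $v_i$ for $i\le k$. The block $\zeta$ consists of all $r_i$ and of the $z_i$ with $i>k$.

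Since $\kappa_\theta=\kappa^*$ when $u=0$, we have pointwise

$$\kappa_\theta-\kappa^*=\Big(\int_0^1\partial_u\kappa_{(tu,\zeta)}\,dt\Big)u .$$

The Gram matrix $H$ of $\partial_u\kappa$ at $\theta_\infty$, for the population loss, is positive definite. Indeed, if a linear combination of these derivatives vanishes, then its linear pieces agree across each of the $m$ distinct hyperplanes. As $b_i\ne0$ for $i\le k$, this forces the variations of all $c_i$ and of $z_1,\dots,z_k$ to vanish. The variation of $B$ then vanishes too.

The elements of $\mathcal F$ depend continuously on $z$ in the $\mathcal Q$-norm. Hence

$$\nabla_u\widehat{\mathcal L}=(H+o(1))u,\qquad\nabla_\zeta\widehat{\mathcal L}=O(|u|^2),$$

where $o(1)$ is small when $\epsilon$ and the neighborhood are small. Let $A=(D_\theta u)(D_\theta u)^T$ at $\theta_\infty$, which is positive definite. One step of gradient descent takes the form

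$$u\leftarrow u-\eta A(H+o(1))u .$$

For small $\eta$, this contracts $|u|_{A^{-1}}$ by a factor $1-c\eta$, and moves $\theta$ by at most $C\eta|u|$. Iterates starting in a smaller neighborhood of $\theta_\infty$ therefore stay in the larger one and converge geometrically to an exact parameter.

**Step 3: reaching the neighborhood.** A successful trajectory of (5) enters the smaller neighborhood in finite time. Near that part of the trajectory, $\nabla\mathcal L$ is Lipschitz and $|\nabla\widehat{\mathcal L}-\nabla\mathcal L|\le C\epsilon$. By the discrete Gronwall inequality, gradient descent enters the neighborhood as well, provided $\epsilon$ and $\eta$ are below a positive threshold.

The same threshold works for nearby initializations. Hence a single threshold works on a set of initializations of probability at least $1-\delta/2$. Step 1 completes the proof. ∎

## E Proof of Theorem 4.1

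Take the target to have values along one eigenvector of $\Gamma$. The student then does too, so after rescaling time we may assume $q=1$ and $\Gamma=1$. All targets below are even functions, that is, $B^*=-\frac12\sum_jb_jv_j^T$. We write $e_1,\dots,e_n$ for the standard basis.

### E.1 Orders $s\ge2$

**The target.** Place equal positive weights at the points $\cos\rho\,e_n\pm\sin\rho\,e_j$, $j<n$. Normalize them so that their potential $U^\rho$ equals one at $e_n$. By symmetry, $e_n$ is a critical point of $U^\rho$, and the Hessian there is a multiple of the identity. By (4),

$$\Delta U^\rho(e_n)=\lambda+(2s-n)\,\frac{\cos\rho\;G'(\cos\rho)}{G(\cos\rho)} .$$

By (3), the last fraction tends to infinity as $\rho\to0$.

Fix a small $\rho$. Choose the target with potential $U=U^\rho$ if $n>2s$, and $U=2U^{\pi/4}-U^\rho$ if $n<2s$. In both cases, $U$ has a strict local maximum at $e_n$ with value one. Choose a closed cap $\mathcal D$ about $e_n$, containing no $v_j$, on which $3/4\le U\le1$ and on whose boundary $U<1$.

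**An energy barrier.** Let $\widetilde K(z\cdot v)=K(z\cdot v)+\frac\alpha4\mathbb E|z\cdot x||v\cdot x|$, and set

$$\widetilde S=\widetilde K(1),\qquad\widetilde U_i=\sum_jb_j\widetilde K(z_i\cdot v_j),\qquad Q=B+\tfrac12\sum_ic_iz_i^T .$$

Write $(\widetilde K(z_i\cdot z_l))_{il}=\widetilde S(I+\mathsf N)$. The matrix $\mathsf N$ has zero diagonal and nonnegative entries. Let $\xi$ be its largest entry. Splitting the error into even and odd parts gives, with $\mathbf c=(c_i)_i$,

$$2\big(\mathcal L-\mathcal L(\theta(0))\big)=\widetilde S\,\mathbf c^T(I+\mathsf N)\mathbf c-2\,\mathbf c\cdot\widetilde U+\alpha|Q|^2.\tag{13}$$

Suppose that all $z_i\in\mathcal D$ and $\xi\le\xi_0$, where $\xi_0>0$ is small depending on $m$. Then $\widetilde U_i=U(z_i)+o(1)$ and $(I+\mathsf N)^{-1}=I-\mathsf N+O(\xi^2)$. Minimizing (13) over $\mathbf c$ gives

$$2\widetilde S\big(\mathcal L-\mathcal L(\theta(0))\big)\ge-\widetilde U^T(I+\mathsf N)^{-1}\widetilde U\ge-\sum_iU(z_i)^2+\frac\xi2-o(1).$$

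On the boundary of this region, either some $z_i\in\partial\mathcal D$ or $\xi=\xi_0$. There the right side is at least $-m+g-o(1)$, for a constant $g>0$.

Start from distinct interior points of $\mathcal D$ with $\sum_iU(z_i(0))^2>m-g$. These form a set of positive probability. Lemma C.4 with $\ell=0$ shows that on $[0,1]$ the directions move by $O(1/S)$, and that $Sc_i(1)=U(z_i(0))+o(1)$. Also, $\xi$ and $Q$ are $O(1/S)$ on $[0,1]$, the latter by (7). So at time one, (13) gives

$$2\widetilde S\big(\mathcal L-\mathcal L(\theta(0))\big)=-\sum_iU(z_i(0))^2+o(1).$$

This is below the boundary value. Since the loss decreases, all students stay in $\mathcal D$ forever.

Consequently, $\kappa_\theta$ is always linear on the open cone $\{x:z\cdot x>0\text{ for all }z\in\mathcal D\}$. The hyperplanes $v_j^\perp$ meet this cone, so $\kappa^*$ is not linear there. This bounds the $L^2$ error away from zero. ∎

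### E.2 Orders $s=0$ and $s=1$

For $s=0$, rescale time so that $\alpha=1$, and put $\|f\|^2=\mathbb Ef^2$. For $s=1$, put $\|f\|^2=\alpha_0\mathbb Ef^2+\mathbb E|\nabla f|^2$. Let $\phi_z=|z\cdot x|$. With $t=z\cdot y$,

$$\mathbb E\,\phi_z\phi_y=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big),\qquad\mathbb E\,\nabla\phi_z\cdot\nabla\phi_y=\tfrac2\pi\,t\arcsin t.\tag{14}$$

By the smoothing formula in Appendix B, the stencil replaces the second kernel by $\frac2\pi t\arcsin(\varrho t)$. This converges uniformly as $h\to0$, and is Lipschitz in the angle uniformly in $h$.

**Step 1: a barrier for the directions suffices.** For an even target $f^*$, let

$$\Phi(z_1,\dots,z_m)=\min_{c\in\mathbb R^m}\Big\|f^*-\sum_ic_i\phi_{z_i}\Big\|^2 .$$

Suppose that $\mathcal C$ is a compact set of configurations with distinct lines, such that

$$0<\min_{\mathcal C}\Phi<\min_{\partial\mathcal C}\Phi.\tag{15}$$

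Train on the target $\delta f^*$, starting near a minimizer of $\Phi$ in $\mathcal C$. Uniformly on $\mathcal C$, the minimum of $2\mathcal L/\delta^2$ over $(a,B)$ tends to $\Phi$ as $(h,\alpha)\to(0,\alpha_0)$.

While the directions lie in $\mathcal C$, monotonicity of the loss gives $a,B=O(\delta)$. Hence $\dot z_i=O(\delta^2)$ and $r_i=1+O(\delta^2)$, uniformly in $h$. On a fixed time interval, $(a,B)/\delta$ therefore follows the linear least-squares flow with frozen directions, up to an error that vanishes with $\delta$.

Choose this time large, and then $\delta$ small. For $(h,\alpha)$ near $(0,\alpha_0)$, the loss falls below its minimum over $\partial\mathcal C$. The directions then stay in $\mathcal C$, where the loss is bounded away from zero. It remains to construct $f^*$ and $\mathcal C$ satisfying (15).

**Step 2: a negative correlation.** Let $v=(e_1+e_2)/\sqrt2$ and $v'=(e_1-e_2)/\sqrt2$. Define

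$$\ell=3,\quad\mathcal T=\operatorname{span}\{x^a\operatorname{sgn}x^j:\ a\le n,\ j\le3\}\qquad(s=0),$$

$$\ell=1,\quad\mathcal T=\operatorname{span}\{\phi_{e_1}\}\qquad(s=1).$$

Let $\Pi$ be the orthogonal projection onto $\mathcal T^\perp$. For $z$ off the lines of $e_1,\dots,e_\ell$, put

$$\Lambda(z)=\langle\Pi\phi_z,\Pi\phi_v\rangle/\|\Pi\phi_z\| .$$

We claim that $\Lambda(v')<0$, and that $\Lambda(z)\to0$ as $z\to e_j$ for $j\le\ell$.

*Case $s=1$.* Put $y=(1+\alpha_0)\pi/4>\alpha_0$. By (14),

$$\tfrac\pi2\langle\Pi\phi_{v'},\Pi\phi_v\rangle=\alpha_0-\frac{(\alpha_0+y)^2}{4y}=-\frac{(y-\alpha_0)^2}{4y}<0 .$$

At angle $\vartheta$ from $e_1$, the numerator of $\Lambda$ is $O(\vartheta)$ and the denominator is $\asymp\sqrt\vartheta$. This proves the claim.

*Case $s=0$.* Let $M=\min(|x^1|,|x^2|)$ and $\chi=\operatorname{sgn}(x^1x^2)$. Since $|x^1\pm x^2|=|x^1|+|x^2|-M\pm\chi M$,

$$2\langle\Pi\phi_{v'},\Pi\phi_v\rangle=\|\Pi M\|^2-\|\Pi(\chi M)\|^2 .$$

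By parity in each coordinate, $\|\Pi M\|$ is the distance from $M$ to $\operatorname{span}\{|x^1|,|x^2|,|x^3|\}$. By parity and multiplication by $\chi$, $\|\Pi(\chi M)\|$ is the distance from $M$ to $\operatorname{span}\{|x^1|,|x^2|\}$.

We have $\mathbb E[M(|x^1|+|x^2|)]=1$, $\mathbb E(|x^1|+|x^2|)^2=2+4/\pi$ and $\mathbb EM=(2-\sqrt2)\,\mathbb E|x^1|$. The residual of $M$ with respect to the smaller span therefore has mean

$$\Big(2-\sqrt2-\frac\pi{\pi+2}\Big)\mathbb E|x^1|\ne0 .$$

This residual is independent of $x^3$, so it is not orthogonal to $|x^3|$. The first distance is thus strictly smaller, and $\Lambda(v')<0$.

As $z\to e_j$, the function $\phi_z-(z\cdot x)\operatorname{sgn}x^j$ is supported on a set whose measure tends to zero. After normalization it tends weakly to zero, so its projection on the finite-dimensional space $\mathcal T$ tends to zero. It has the same image under $\Pi$ as $\phi_z$. Hence $\Lambda(z)\to0$.

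**Step 3: the barrier.** The set $Z=\{\Lambda\le\Lambda(v')/2\}$ is compact and avoids $e_1,\dots,e_\ell$ and $v$. Choose small disjoint closed caps $\mathcal D_j$ about the $e_j$ that avoid $Z$ and $v$. Let $m=k=\ell+1$, and set

$$f^*=\sum_{j\le\ell}\phi_{e_j}+\varepsilon\phi_v,\qquad\mathcal C=\mathcal D_1\times\dots\times\mathcal D_\ell\times Z .$$

No configuration in $\mathcal C$ contains $v$, so $\Phi>0$ on $\mathcal C$. Put $\Psi(z)=\|\Pi\phi_v\|^2-\Lambda(z)^2$. This is the squared distance from $\phi_v$ to $\mathcal T+\mathbb R\phi_z$.

Every element of $\mathcal T$ is a first-order variation of $\sum_{j\le\ell}|w_j\cdot x|$ at $w_j=e_j$. Therefore, as $\varepsilon\to0$,

$$\min_{\mathcal C}\Phi\le\varepsilon^2\big(\Psi(v')+o(1)\big).\tag{16}$$

Conversely, take minimizers of $\Phi$ in $\mathcal C$, with best approximants $f=\sum_{j\le\ell}c_j\phi_{z_j}+c\phi_z$. The functions $\phi_y$ for distinct lines are linearly independent. By (16) and compactness, $z_j\to e_j$, $c_j\to1$ and $c\to0$. In particular, $z_j\notin\partial\mathcal D_j$ for small $\varepsilon$. We claim that

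$$\|f-f^*\|^2\ge\varepsilon^2\big(\Psi(z)-o(1)\big).\tag{17}$$

For $s=0$, write $w_j=c_jz_j$. Then

$$f-\sum_j\phi_{e_j}=\sum_j\big((w_j-e_j)\cdot x\big)\operatorname{sgn}x^j+c\phi_z+o\Big(\sum_j|w_j-e_j|\Big).$$

Linear independence, which is uniform for $z\in Z$, gives $|w_j-e_j|=O(\varepsilon)$. The left side thus lies within $o(\varepsilon)$ of $\mathcal T+\mathbb R\phi_z$, which proves (17).

For $s=1$, write

$$f-f^*=c_1(\phi_{z_1}-\phi_{e_1})+\big[(c_1-1)\phi_{e_1}+c\phi_z-\varepsilon\phi_v\big].$$

Let $\vartheta=\operatorname{dist}(z_1,e_1)$. By (14), the first term has norm $\asymp\sqrt\vartheta$ and inner product $O(\vartheta)$ with every $\phi_y$. Since $\phi_{e_1},\phi_z,\phi_v$ are uniformly independent, the two terms are asymptotically orthogonal. The bracket has squared norm at least $\varepsilon^2\Psi(z)$, which again proves (17).

On $\partial Z$ we have $\Psi=\Psi(v')+\frac34\Lambda(v')^2$. By (16) and (17), no minimizer lies on $\partial\mathcal C$ when $\varepsilon$ is small. This proves (15). ∎
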